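# A SUBQUADRATIC RANDOM METHOD FOR IDENTIFYING NONREDUNDANT CONSTRAINTS OF INVERSE POLYNOMIAL SOLID ANGLE

Claude

*Autonomous unpublished manuscript*

### Abstract

A bounded polytope of arbitrary dimension is given by $m$ linear inequalities and an interior point. For each fixed $C\ge1$, a Monte Carlo method is constructed which, with probability at least $1-1/m$, identifies no redundant constraint and every constraint whose facet subtends a solid angle of at least $m^{-C}$ at that point. It uses $O(\nu\ln^2m+m^{2-\varepsilon})$ operations on real numbers, where $\nu$ is the number of nonzero coefficients and $\varepsilon>0$ depends only on $C$. Under the randomized Strong Exponential Time Hypothesis, no single $\varepsilon$ is attainable for all $C$ in the usual bit model.

## 1. INTRODUCTION

Exact methods for finding the $\ell$ nonredundant members of a system of $m$ inequalities in $n$ variables solve one linear program per constraint. Clarkson [1994] reduced each program to about $\ell$ rows, so that the work is at least of order $m\ell$. For fixed $n$, Matoušek [1993] obtained a running time of about $m^{2-2/(\lfloor n/2\rfloor+1)}$, and Chan [1996] gave an output-sensitive version. These savings vanish as $n$ grows. The method of Awasthi, Kalantari and Zhang [2018] is designed for high dimensions and assumes a margin, but it too costs at least $m\ell$.

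Random methods shoot rays from interior points and record the first constraint met (Boneh and Golan [1979], Smith and Telgen [1981], Berbee et al. [1987]). Smith and Telgen set the goal of finding every facet above a prescribed size. They showed that about $p^{-1}\ln(\ell/\alpha)$ independent rays find all facets with probability $1-\alpha$ if each is hit with probability at least $p$. This model is exact when the rays start from a fixed point, and the hit probability is then the solid angle of the facet. Damle and Sun [2014] and Graham and Oberman [2017] analyze the same method in its dual form, for vertices of a convex hull. Each ray requires a pass through the data, and $1/p\ge\ell$. Thus both kinds of method take at least quadratic time in high dimensions when $\ell$ is comparable to $m$.

We show that the quadratic cost can be avoided in every dimension for facets of solid angle at least $m^{-C}$, where $C$ is any constant. Apart from projecting the data, the work is $O(m^{2-\varepsilon})$ with $\varepsilon=\varepsilon(C)>0$, although $m^C$ random rays may be needed to hit one such facet. We know of no earlier bound of this kind in unrestricted dimension, even when all facets have equal solid angles.

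The method runs a center of gravity algorithm (see Bertsimas and Vempala [2004]) for all constraints together, in a random section of dimension $O(\ln m)$. Random subspaces were used for related purposes by Theiler et al. [2000] and Vu, Poirion and Liberti [2017]. The difficulty is to test $m$ trial rays against $m$ constraints without examining all pairs. Two facts make this possible.

- The normalized matrix of slacks has low rank approximations at all accuracies, and the ranks above a fixed constant, summed over dyadic accuracies, total $O(\ln m)$.
- If few entries of such a matrix are below 1, its nonpositive entries can be listed in subquadratic time.

The second fact draws on data-dependent hashing (Andoni and Razenshteyn [2015]), random filters (Becker et al. [2016]), and the search for large rectangles in low rank matrices (Lovett [2016]).

Section 2 states the method and proves that it gives the right labels. Section 3 establishes the two facts and the bound on the work. Section 4 gives the conditional lower bound.

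## 2. THE METHOD AND ITS PROBABILISTIC ANALYSIS

After moving the given interior point to the origin and scaling the rows, the region is

$$S=\{x\in R^n\mid a_i^Tx\le1,\ i=1,\dots,m\}.\tag{2.1}$$

We assume that $S$ is bounded and that duplicate rows have been deleted. Let $\gamma$ be standard Gaussian measure and $g$ a vector with that distribution. Put

$$K_i=\{D\mid a_i^TD\ge a_j^TD\text{ for all }j\},\qquad p_i=\gamma(K_i).\tag{2.2}$$

The *solid angle* $p_i$ is the probability that a uniformly directed ray from the origin leaves $S$ through constraint $i$. It is positive exactly when that constraint is nonredundant.

Fix $C\ge1$. We take $m$ sufficiently large in terms of $C$, and constants in operation counts may depend on $C$. Set

$$d=\lceil400C\ln m\rceil,\qquad\Omega=\{x\in R^d\mid |x|\le\sqrt d\},$$

and let vol denote volume as a fraction of $\Omega$. One *pass* of the method is as follows.

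**Initialization:** Draw an $n\times d$ matrix $G$ of independent standard normal variables and set $q_j=G^Ta_j$. Draw a random sample $R$ of $\lceil\sqrt m\ln^3m\rceil$ indices. Make every $i$ active, with

$$P_i=\{x\in\Omega\mid x^T(q_i-q_j)\ge0\text{ for all }j\in R\}.$$

**Step 1:** For each active $i$, estimate $\mathrm{vol}(P_i)$ within a factor 2. If the estimate is below $e^{-d}/2$, deactivate $i$. Otherwise compute a point $x_i\in c_i+(P_i-c_i)/d$, where $c_i$ is the centroid of $P_i$.

**Step 2:** List the *blocking pairs* $(i,j)$, those with $i$ active, $j\ne i$ and

$$x_i^T(q_i-q_j)\le0.\tag{2.3}$$

**Step 3:** If an active $i$ has no blocking pair, identify it as nonredundant and deactivate it. Otherwise choose one pair $(i,j)$ and add $x^T(q_i-q_j)\ge0$ to the description of $P_i$.

**Step 4:** Return to Step 1 if some index is still active.

The method makes $\lceil3\log_2m\rceil$ independent passes. Constraints that are never identified are labeled redundant.

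Three remarks concern the implementation.

(1) We count arithmetic operations, comparisons, elementary functions, and uniform or normal variates at unit cost. A linear program with $N$ constraints and $O(\ln m)$ variables can then be solved in $Nm^{o(1)}$ expected operations (Matoušek, Sharir and Welzl [1996]).

(2) Let a convex body of dimension $O(\ln m)$ lie between known balls whose radii have ratio $m^{O(1)}$. Random walks give a uniform point, the volume estimate and the approximate centroid with $(\ln m)^{O(1)}$ membership tests and operations, up to an error probability $m^{-10}$ (Kannan, Lovász and Simonovits [1997], Lovász and Vempala [2006]). For $P_i$, a linear program either supplies an inner ball or shows that $\mathrm{vol}(P_i)<e^{-d}/4$, in which case $i$ is deactivated. Step 1 therefore costs $m^{3/2+o(1)}$. For the symmetric polytopes of Section 3, which are given by their vertices, a linear change of variables supplies the balls.

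(3) Fewer than $m^3$ such calls are made. We treat them as exact and add their errors to the final failure probability. A procedure with a bound on its expected cost is restarted when it exceeds twice that bound, at most $O(\ln m)$ times.

We use two Gaussian inequalities. First, a 1-Lipschitz function of $g$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. Second, let $U$ be a closed set of unit vectors and $X$ a standard Gaussian matrix with $r$ rows. Then (Gordon [1988])

$$P\Big(\min_{u\in U}|Xu|\le\sqrt{r-1}-E\max_{u\in U}u^Tg-t\Big)\le e^{-t^2/2}.\tag{2.4}$$

**LEMMA 1:** Let $K\subset R^n$ be a closed convex cone with $\gamma(K)\ge e^{-k}$, where $k\ge1$ and $d\ge400k$. With probability at least $1/2$,

$$\mathrm{vol}\{x\in\Omega\mid Gx\in K\}\ge e^{-d}.$$

**PROOF:** We may replace $\Omega$ by the unit ball. Let $f$ be the distance to $K$. Since $P(f(g)=0)\ge e^{-k}$, concentration gives $Ef(g)\le\sqrt{2k}$, and hence

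$$P(f(g)>4\sqrt k)\le e^{-3k},\qquad P(f(g)>8\sqrt k)\le e^{-21k}.$$

The vector $Gy$ is distributed as $|y|g$. By Markov's inequality, with probability at least $0.9$ we have $f(Gy)\le4\sqrt k$ on at least half of the ball. Fix such a $G$.

For $y$ in this half, $Gy\in h+K$ with $|h|\le4\sqrt k$. The Cauchy–Schwarz inequality, applied to the density of a shifted Gaussian, gives

$$P(Gy-g\in K)\ge P(h-g\in K)\ge\gamma(K)^2e^{-|h|^2}\ge e^{-18k}.$$

At least half of this probability comes from vectors $g$ with $f(g)\le8\sqrt k$. By Fubini's theorem, one such vector serves a set $Y$ of points $y$ of relative volume at least $e^{-18k}/4\ge e^{-20k}$. Subtracting from that vector its nearest point in $K$, we obtain $w$ with

$$|w|\le8\sqrt k,\qquad Gy-w\in K\text{ for all }y\in Y.$$

Let $U$ consist of the unit vectors in the polar cone of $K$. They satisfy $u^Tg\le f(g)$. By (2.4), with probability at least $1-e^{-2}$,

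$$|G^Tu|\ge\sqrt{d-1}-\sqrt{2k}-2\ge16\sqrt k\quad\text{for all }u\in U.$$

In that case no hyperplane separates $w$ from the closed convex set $K+\{Gy\mid|y|\le1/2\}$. So $w-Gy_1\in K$ for some $|y_1|\le1/2$. Then $G$ maps $Y-y_1$ into $K$, and $Y-y_1$ lies in the ball of radius $3/2$. The required fraction is therefore at least $e^{-20k}(2/3)^d\ge e^{-d}$. ■

**THEOREM 2:** Suppose that Step 2 is carried out exactly.

(a) Only nonredundant constraints are identified, and a pass has $O(d)$ iterations.

(b) A constraint with $p_i\ge m^{-C}$ is identified in a given pass with probability at least $1/2$.

(c) Except with probability $m^{-10}$, every $x_i$ produced in a pass has the following property. There is a set $M_i=-M_i\subset\Omega$ such that

$$\mathrm{vol}(M_i)\ge\frac{(2e)^{-d}}{16},\qquad\#\{j\mid(x_i+v)^T(q_i-q_j)<0\}\le\sqrt m\ \text{ for all }v\in M_i.\tag{2.5}$$

**PROOF:** The $q_j$ are almost surely distinct. If $i$ has no blocking pair, then $D=Gx_i$ satisfies $a_i^TD>a_j^TD$ for all $j\ne i$. As $S$ is bounded, this ray leaves $S$ through constraint $i$ alone.

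The region $P_i$ contains $x_i+(1-1/d)(P_i-c_i)$. This body has centroid $x_i$ and at least a quarter of the volume of $P_i$. A halfspace through the centroid of a convex body contains at least $1/e$ of it (Grünbaum [1960]). Each cut therefore removes at least $1/11$ of $P_i$, which proves (a).

The region $P_i$ always contains $\{x\in\Omega\mid Gx\in K_i\}$. On the event of Lemma 1, Step 1 never deactivates $i$, so Step 3 must do so. This proves (b).

For (c), put $M_i=(1-1/d)\big((P_i-c_i)\cap(c_i-P_i)\big)$. The intersection has volume at least $2^{-d}\mathrm{vol}(P_i)$ (Milman and Pajor [2000]), and $\mathrm{vol}(P_i)\ge e^{-d}/4$. This gives the first part of (2.5).

By the $\varepsilon$-net theorem (Haussler and Welzl [1987]), except with probability $m^{-10}$, every open halfspace containing more than $\sqrt m$ of the $q_j$ contains one with $j\in R$. Since $x_i+M_i\subset P_i$, the second part follows. ■

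## 3. THE SEARCH FOR BLOCKING PAIRS

Only Step 2 remains. We begin with a sampling lemma. Its proof uses tensor powers in the manner of Barvinok [2014] and Latała and Nayar [2020].

**LEMMA 3:** Let $H\ge10$ and $h\ge1$ be integers and let $N=(25H)^h$. Let $v_0,\dots,v_N$ be independent and identically distributed in a space of dimension at most $Hh$. Then

$$P\big(v_0\notin5\sqrt H\,\mathrm{conv}\{\pm v_1,\dots,\pm v_N\}\big)\le2e^{-2h}.$$

**PROOF:** As $f$ ranges over the forms of degree $h$, the vectors $(f(v_0),\dots,f(v_N))$ fill a subspace of dimension at most $\binom{(H+1)h}{h}\le(3H)^h$. Let $\tau$ be the first diagonal entry of the orthogonal projection onto this subspace. By symmetry $E\tau\le(3H)^h/N\le e^{-2h}$. So $\tau\le1/2$ except with probability $2e^{-2h}$.

We always have $f(v_0)^2\le\tau\sum_{k\ge0}f(v_k)^2$. If $\tau\le1/2$, it follows that $f(v_0)^2\le\sum_{k\ge1}f(v_k)^2$. Taking $f(v)=(u^Tv)^h$ gives

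$$|u^Tv_0|\le N^{1/(2h)}\max_{k\ge1}|u^Tv_k|\quad\text{for every }u,$$

which is the asserted inclusion. ■

The next theorem concerns an arbitrary real matrix. We write $\log^+=\max(\log,0)$.

**THEOREM 4:** Let $(s_{ij})$ have row set $I$ and column set $J$, each of size at most $m$. Suppose that for each $r=51,\dots,\bar r$ we are given vectors $u_i^r,v_j^r\in R^r$ and a number $e_r$ such that

$$|s_{ij}-(u_i^r)^Tv_j^r|\le e_r\ \text{ for all }i,j,\qquad e_{\bar r}=0,\qquad\bar r+\sum_r\log_2^+e_r\le C_1\ln m,\tag{3.1}$$

where $C_1\ge1$ is a constant. Let $Z$ be the number of entries below 1. Then, except with probability $m^{-10}$, all entries $s_{ij}\le0$ can be listed in an expected number of operations at most

$$m^{o(1)}\big(|I||J|m^{-1/(90H)}+m^{0.03}Z+m^{1.2}\big).\tag{3.2}$$

Here $H$ is at most an absolute constant times $C_1^{4.5}$.

**PROOF:** Call a pair *far* if $s_{ij}\ge1$. A *rectangle* is a set of rows times a set of columns. We construct a random walk through shrinking rectangles in which nonpositive entries survive more often than far ones do on average.

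*Parameters.* For an integer $H$, put

$$B=2+2\ln(25H),\qquad\kappa=H^{1/4},\qquad\Gamma=20B(\kappa+1)\sqrt H+H/\kappa+1.$$

Take the least $H\ge12$ with $8000\,C_1\Gamma\log_2(8B)\le H$. Since $\Gamma=O(H^{3/4}\ln H)$, this $H$ has the stated size. Set $W=80C_1\log_2(8B)(\ln m)/H$, so that

$$e^{\Gamma W}\le m^{0.01},\qquad e^{-W/8}\le m^{-1/H}.\tag{3.3}$$

For each integer $t$, let $r(t)$ be the least $r$ with $e_r\le2^t/(8B)$. Define $h_t=\max\{9,\lceil\bar r/H\rceil\}$ for $t\le0$, and

$$h_t=\max\{9,\ \lceil r(t)/H\rceil,\ \lceil h_{t-1}/2\rceil\}\quad\text{for }t\ge1.$$

Then $r(t)\le Hh_t$ and $h_{t+1}\le h_t\le2h_{t+1}$. Define $Q$ on the integers by $Q(0)=0$ and $Q(t)-Q(t-1)=h_t$. Let $T$ be the least $t\ge0$ with $r(t)\le9H$.

By (3.1),

$$\sum_{t\ge1}(r(t)-51)\le\sum_r\log_2^+(8Be_r)\le HW/80.$$

For $1\le t<T$ we have $r(t)\le2(r(t)-51)$ and $h_t\le2r(t)/H+h_{t-1}/2$. Summing, and using $h_T\le h_0$, gives $Q(T)\le W/10+2h_0$. Also $h_0\le9+W/240$. Hence for large $m$

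$$Q(T)\le W/8,\qquad h_0\le W/8.\tag{3.4}$$

*Starting rectangles.* If $|J|\le m^{0.2}$, test all pairs. Otherwise we use the partition theorem of Matoušek [1992]. It divides $N$ points in fixed dimension $k$ into $O(\rho)$ classes of size $O(N/\rho)$, each enclosed in a relatively open simplex. Every hyperplane meets, without containing, only $O(\rho^{1-1/k})$ of these simplices. The construction takes $O(N^{1.1})$ operations.

Apply it to the vectors $v_j=v_j^{r(T)}$, with $k=9H$ and $\rho=m^{0.1}$. For row $i$, consider the hyperplane $u_i^Tv=2^T/(8B)$, where $u_i=u_i^{r(T)}$.

- Classes whose simplex is crossed by the hyperplane are tested directly. This involves $O(|I||J|m^{-1/(90H)})$ pairs in all.
- Classes strictly above it have only positive entries in row $i$ and are ignored.
- On the remaining classes, $s_{ij}\le2^T$.

Each class, with the rows for which it is of the third kind, is a starting rectangle. These rectangles are disjoint. Fix one, and for now let $Z$ refer to it.

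*The walk.* The state consists of a rectangle, a level $t$ and an age $\sigma$. Initially $t=T$ and $\sigma=0$. While $\sigma<W$ we make the following move, in which $h=h_t$ and $u_i,v_j$ are the vectors of dimension $r(t)$. A walk whose rectangle is empty is abandoned.

Sample $N=(25H)^h$ columns of the rectangle independently and uniformly. Let $L$ be $5\sqrt H$ times the convex hull of the sampled $\pm v_j$. A row is *good* if $|s_{ij}|\le2^t$ for all sampled $j$. A column is *good* if $v_j\in L$. Put

$$\lambda=\frac{Bh}{2^{t-1}},\qquad\beta=20B(\kappa+1)\sqrt H\,h,\qquad\chi=\Big(\frac\kappa{\kappa+1}\Big)^{\dim L}\ge e^{-Hh/\kappa}.$$

For a good row, $|\lambda u_i^Tz|\le\beta$ whenever $z\in(\kappa+1)L$.

For each good row let $\varphi_i=E\exp(-\lambda u_i^T\xi)$, with $\xi$ uniform in $\kappa L$. By Jensen's inequality $\varphi_i\ge1$. Let $\hat\varphi_i$ be twice the empirical mean over $O(e^\beta\ln m)$ samples of $\xi$. By Chernoff's bound $\varphi_i\le\hat\varphi_i\le4\varphi_i$, up to an error that we treat as in remark (3).

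Now add $h$ to the age and choose one of four alternatives.

1. With probability $e^{-\Gamma h}$, keep the bad rows and all columns, and go to level $t+1$.
2. With probability $e^{-\Gamma h}$, keep the good rows and the bad columns, and go to level $t+1$.
3. With probability $4e^{-\Gamma h+\beta+h/4}/\chi$, go to level $t-1$ and draw $z$ uniformly in $(\kappa+1)L$. Keep the good columns with $z-v_j\in\kappa L$. Keep each good row with probability $\exp(-\beta-\lambda u_i^Tz)/\hat\varphi_i$.
4. Otherwise abandon the walk.

The third probability is at most $4e^{-3h/4}$, so the move is well defined. When the age first reaches $W$ or more, it is still below $2W$. We then test every pair of the final rectangle with probability $e^{-\Gamma(2W-\sigma)}$, and otherwise test none.

*Nonpositive entries.* In alternative 3, a good column is kept with probability $\chi$. Given that it is kept, $z-v_j$ is uniform in $\kappa L$. A pair with good row and good column thus survives the move with probability $e^{-\Gamma h}\mu_{ij}$, where

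$$\mu_{ij}=\frac{4\varphi_i}{\hat\varphi_i}\exp(h/4-\lambda u_i^Tv_j).$$

Since $\lambda e_{r(t)}\le h/4$,

$$e^{-\lambda s_{ij}}\le\mu_{ij}\le4e^{h/2}e^{-\lambda s_{ij}}.\tag{3.5}$$

Every other pair survives with probability $e^{-\Gamma h}$. By backward induction on the age, a pair with $s_{ij}\le0$ is tested with probability at least $e^{-2\Gamma W}$. We run $\lceil12e^{2\Gamma W}\ln m\rceil$ independent walks, so it is missed with probability at most $m^{-12}$.

*Far pairs.* Give a far pair the height $\tau=\lceil\log_2s_{ij}\rceil\ge0$. At level $t$, give it the weight

$$\psi_t=\exp\big\{Q(t)+B\max(Q(\tau)-Q(t),0)\big\}.$$

This weight is at least $e^{Q(t)}$, and also at least $e^{Q(\tau)}\ge1$. Let $\Psi$ be the total weight of the far pairs in the current rectangle.

Consider alternative 3. If $\tau\le t-1$, then $\psi_{t-1}=e^{-h}\psi_t$. If $\tau\ge t$, then $\psi_{t-1}=e^{(B-1)h}\psi_t$ and $\lambda s_{ij}\ge Bh$. In both cases (3.5) gives

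$$\mu_{ij}\psi_{t-1}\le4e^{-h/2}\psi_t.\tag{3.6}$$

For alternatives 1 and 2, write $h'=h_{t+1}$ and call a far pair *heavy* if $\tau>t$. There are at most $\Psi e^{-Q(t)-Bh'}$ heavy pairs and at most $\Psi e^{-Q(t)}$ far pairs. On going up, the weight of a heavy pair is multiplied by $e^{-(B-1)h'}$. Every other far pair receives the weight $e^{Q(t+1)}$.

An entry with $|s_{ij}|>2^t$ is either heavy or counted in $Z$. So the expected number of pairs in bad rows is at most

$$N\big(\Psi e^{-Q(t)-Bh'}+Z\big).$$

By Lemma 3, the expected number of pairs in bad columns is at most

$$2e^{-2h}\big(\Psi e^{-Q(t)}+Z\big).$$

We have $h/2\le h'\le h$ and $N\le e^{(B-2)h'}$. The two rectangles therefore have expected combined weight at most

$$4e^{-h/2}\Psi+2Ne^{Q(t+1)}Z.\tag{3.7}$$

As $h\ge9$, we have $8e^{-h/2}\le e^{-h/4}$. By (3.6) and (3.7), the weight $\Psi'$ after the move, taken as zero if the walk is abandoned, satisfies

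$$E\Psi'\le e^{-\Gamma h}\big(e^{-h/4}\Psi+2Ne^{Q(t+1)}Z\big).\tag{3.8}$$

Throughout the walk, $Q(t+1)\le Q(T)+\sigma+h\le3W$ and $N\le e^{\Gamma W}$. By (3.8), each move raises the expectation of $e^{(\Gamma+1/4)\sigma}\Psi$ by at most $2e^{(2\Gamma+4)W}Z$. There are at most $W$ moves, so the total increase is at most $e^{3\Gamma W}Z$.

If the starting rectangle has $A$ pairs, its initial weight is at most $e^{Q(T)}A\le e^{W/8}A$. The final age is at least $W$. The expected number of far pairs tested in one walk is thus at most

$$e^{-2\Gamma W}\big(e^{-W/8}A+e^{3\Gamma W}Z\big).$$

At most $Z$ other pairs are tested. Multiplying by the number of walks and using (3.3), we test $O(\ln m)(Am^{-1/H}+m^{0.03}Z)$ pairs in expectation.

Finally, $N$ and $e^\beta$ are at most $m^{0.01}$, and membership in $L$ is a linear program. The moves of one walk cost $m^{1.01+o(1)}$. There are $m^{0.02+o(1)}$ walks for each of $O(m^{0.1})$ starting rectangles. Summing over these rectangles gives (3.2). ■

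We now derive the hypothesis (3.1) from a bound on volume. The argument uses the low $M^*$ estimate in Gordon's form, together with an inequality that lets us sum it over all scales.

**LEMMA 5:** Let $M=\{v\in R^d\mid|w_k^Tv|\le1,\ k=1,\dots,N\}$ satisfy $\gamma(M)\ge e^{-3d}$, and put $\|v\|_M=\max_k|w_k^Tv|$. Let $E_r$ be the span of the first $r$ of $d$ independent standard Gaussian vectors, and let

$$\delta_r=\max_{x\in\Omega}\min_{y\in E_r}\|x-y\|_M.$$

With probability at least $0.9$, we have $\sum_{r=50}^d\ln^+\delta_r\le50d$.

**PROOF:** Let $F(\rho)=E\,\mathrm{dist}(g,\rho M)^2$. By the contraction theorem of Caffarelli [2000], the optimal transport $\Phi$ from $\gamma$ to $\gamma$ conditioned on $\rho M$ is the 1-Lipschitz gradient of a convex function. By symmetry $\Phi(0)=0$. Such a gradient satisfies $x^T\Phi(x)\ge|\Phi(x)|^2$. Hence

$$F(\rho)\le E|g-\Phi(g)|^2\le d-E\big(|g|^2\mid g\in\rho M\big)=\rho\frac{d}{d\rho}\ln\gamma(\rho M).$$

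Integration gives

$$\int_1^\infty F(\rho)\frac{d\rho}\rho\le\ln\frac1{\gamma(M)}\le3d.\tag{3.9}$$

Let $\rho_r$ be the least $\rho\ge1$ with $F(\rho)\le r/16$. For a given $\rho\ge1$, at most $16F(\rho)$ indices $r$ have $\rho_r>\rho$. So (3.9) yields $\sum_r\ln\rho_r\le48d$.

Write $M^\circ=\mathrm{conv}\{\pm w_k\}$ and $\theta=4\rho_r/\sqrt r$. Let $U$ be the set of unit vectors $u$ with $\theta u\in M^\circ$. These satisfy

$$u^Tg\le\rho_r/\theta+\mathrm{dist}(g,\rho_rM),$$

so $E\max_Uu^Tg\le\sqrt r/2$. For $r\ge50$, (2.4) shows that $E_r^\perp$ meets $U$ with probability at most $e^{-r/10}$. These probabilities sum to less than $0.1$.

If $E_r^\perp$ misses $U$, every vector in $M^\circ\cap E_r^\perp$ is shorter than $\theta$. By linear programming duality,

$$\delta_r=\sqrt d\,\max\{|w|\mid w\in M^\circ\cap E_r^\perp\}\le4\rho_r\sqrt{d/r}.$$

Since $\sum_{r\le d}\ln(d/r)\le d$, the lemma follows. ■

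**THEOREM 6:** Suppose that the $q_j$ are distinct and that every active $x_i$ satisfies (2.5). Except with probability $m^{-9}$, Step 2 can be carried out in $O(m^{2-2\varepsilon})$ expected operations. Here $\varepsilon=c/C^5$, with $c>0$ an absolute constant.

**PROOF:** Draw $\lceil m^{0.1}\rceil$ *pivots* independently and uniformly from the active indices. For each column $j$, put

$$\Delta_j=\min_{\text{pivots }\pi}x_\pi^T(q_\pi-q_j),$$

and assign $j$ to the group of a minimizing pivot. By symmetry, a further random active index gives a strictly smaller value with probability at most $m^{-0.1}$. Hence

$$E\,\#\{(i,j)\mid x_i^T(q_i-q_j)<\Delta_j\}\le m^{1.9}.\tag{3.10}$$

For a pivot $\pi$, choose $v\in M_\pi$ orthogonal to none of the $q_\pi-q_j$ with $j\ne\pi$. Applying (2.5) to $v$ and $-v$ shows that at most $2\sqrt m+1$ columns have $x_\pi^T(q_\pi-q_j)\le0$. We test directly all columns with $\Delta_j\le0$, and then all groups left with fewer than $m^{0.8}$ columns. This costs $O(dm^{1.9})$.

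Let $J$ be a remaining group, with pivot $\pi$. For $j\in J$, put $w_j=(q_\pi-q_j)/\Delta_j$ and

$$s_{ij}=\frac{x_i^T(q_i-q_j)}{\Delta_j}=\frac{x_i^T(q_i-q_\pi)}{\Delta_j}+x_i^Tw_j.\tag{3.11}$$

The blocking pairs are the nonpositive entries with $j\ne i$. By (2.5), each $v\in M_\pi$ satisfies $|v^Tw_j|\le1$ for all but $2\sqrt m$ of these columns.

Put $H_1=\lceil10^6C^2\rceil$ and $h=\lceil d/H_1\rceil$. Sample $(25H_1)^h\le m^{0.2}$ columns of $J$, and form the set $M$ of Lemma 5 from their vectors $w_j$. A given $v\in M_\pi$ lies outside $M$ with probability at most $2m^{-0.1}$. So $M$ contains half of $M_\pi$ except with probability $4m^{-0.1}$.

The Gaussian density on $\Omega$ is at least $(2\pi e)^{-d/2}$, and $\Omega$ contains $[-1,1]^d$. When $M$ contains half of $M_\pi$, it follows that

$$\gamma(M)\ge3^{-d}(2e)^{-d}/32\ge e^{-3d}.$$

By Lemma 3, with probability at least $0.9$ all but a fraction $20m^{-1/H_1}$ of the columns have $w_j\in5\sqrt{H_1}\,M^\circ$. The exceptions are tested directly.

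Next draw the subspaces $E_r$. For every row $i$ and every $r$, find by linear programming a point $y_i^r\in E_r$ minimizing $\|x_i-y\|_M$. This costs $m^{1.2+o(1)}$. Let $\hat\delta_r\le\delta_r$ be the largest of these minima over the rows.

The bound on exceptional columns and the inequality $\sum_{r\ge50}\ln^+\hat\delta_r\le50d$ can both be checked. By Lemma 5 they hold together with probability at least $1/2$. We repeat the sampling until they do.

Replacing $x_i^Tw_j$ in (3.11) by $(y_i^r)^Tw_j$ gives an explicit factorization of dimension $r+1$. On the nonexceptional columns its error is at most $5\sqrt{H_1}\,\hat\delta_r$, and this is zero for $r=d$. Thus (3.1) holds with $C_1$ equal to an absolute constant times $C\ln(2C)$. The corresponding $H$ is at most an absolute constant times $C^5$.

Apply Theorem 4 to each group. By (3.10), the total expected cost is at most

$$m^{o(1)}\big(m^{2-1/(90H)}+m^{2-1/H_1}+m^{1.93}\big).\qquad■$$

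**THEOREM 7:** Fix $C\ge1$. Let the bounded system (2.1) have distinct rows and $\nu$ nonzero coefficients. With probability at least $1-1/m$, the method identifies every constraint with $p_i\ge m^{-C}$ and no redundant constraint, using

$$O(\nu\ln^2m+m^{2-\varepsilon})$$

operations, where $\varepsilon=c/C^5$. In particular, all labels are then correct if every facet has solid angle at least $m^{-C}$.

**PROOF:** The $O(\ln m)$ initializations cost $O(\nu d)+m^{3/2+o(1)}$ each. By Theorem 2 there are $O(\ln^2m)$ iterations in all. By Theorem 6 and remarks (2) and (3), each costs $O(m^{2-2\varepsilon}\ln m)$.

A constraint with $p_i\ge m^{-C}$ is missed by every pass with probability at most $m^{-3}$. All other sources of failure have total probability $O(m^{-6})$. ■

The number of variables enters the bound only through $\nu$. No margin is assumed between the redundant constraints and $S$.

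## 4. A LOWER BOUND

Here the data are rational and time is measured in the usual bit model. We assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms.

**THEOREM 8:** Assume SETH. For every $\delta>0$ there is a $C$ such that no algorithm running in time $O(m^{2-\delta})$ identifies, with probability $2/3$, every constraint with $p_i\ge m^{-C}$ and no redundant constraint. This holds already for $n=O(\ln m)$.

**PROOF:** We may take $\delta<1/2$. Rubinstein [2018] proved the following under SETH. For suitable constants $\eta_0,c_0>0$, the least Hamming distance between two sets $X,Y$ of $N$ binary vectors of length $c_0\ln N$ cannot be approximated within a factor $1+\eta_0$ in time $O(N^{2-\delta/4})$.

Distances below a small constant times $\ln N$ can be found exactly in time $O(N^{3/2})$ by enumerating Hamming balls. It is therefore also hard to approximate the distance within a small constant times $\ln N$.

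Write the vectors with entries $\pm1$ and append a common block of ones. Append to the vectors of $X$ distinct words of a code of length $O(\ln N)$ and constant relative distance, and append zeros to those of $Y$. Make the total length $n$ a perfect square and divide by $\sqrt n$. For a constant $c_1>0$ we then have

$$|x|=1,\qquad|y|\le1,\qquad x^Ty\ge c_1,\qquad x^Tx'\le1-c_1\quad(x\ne x').$$

It suffices to estimate every $f(x)=\max_{y\in Y}x^Ty$ within a small constant multiple of $\eta$, for a suitably small constant $\eta>0$.

Split the coordinates into a constant number of blocks and take a $1/2$-net of the unit ball of each block. This gives a set $V$ of at most $N^{\delta/4}$ vectors of length at most 1 such that $\max_{w\in V}w^Tv\ge c_2|v|$ for all $v$, where $0<c_2\le1$ is a constant.

Put $\kappa=\min(c_1,c_2\eta)/2$ and $\zeta=c_1^2/10$. For a threshold $\theta\in[c_1,1]$, form the system (2.1) with the following rows, omitting duplicates:

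- every $y\in Y$;
- $\theta x$ for every $x\in X$;
- $\theta x+\zeta\big(w-(w^Tx)x-\kappa x\big)$ for every $x\in X$ and $w\in V$;
- $\pm\zeta$ times each coordinate vector.

The region is bounded, and $N\le m=O(N^{1+\delta/4})$.

Suppose that the row $\theta x$ is nonredundant. Then it is the unique maximizing row for some direction $x+v$ with $v\perp x$. The rows of the third kind force $w^Tv<\kappa$ for all $w\in V$, so $|v|\le\eta/2$. The rows of the first kind then force $f(x)<\theta+\eta$.

Suppose instead that $f(x)\le\theta-\eta$, and take any $v\perp x$ with $|v|\le\kappa$. In the direction $x+v$, the row $\theta x$ has value $\theta$. Rows of the first and fourth kinds, and rows of the third kind belonging to $x$, have value at most $\theta$. Rows belonging to $x'\ne x$ have value at most $\theta(1-c_1+\kappa)+4\zeta<\theta$. The cone (2.2) of the row $\theta x$ thus contains a circular cone of constant aperture. Its solid angle is at least $e^{-O(n)}\ge m^{-C}$ for a suitable $C$.

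An algorithm of the stated kind would therefore distinguish $f(x)\le\theta-\eta$ from $f(x)\ge\theta+\eta$ for all $x$ at once. A constant number of thresholds and repetitions gives the required estimates in time $O(N^{(1+\delta/4)(2-\delta)})=O(N^{2-\delta/2})$. This contradicts Rubinstein's theorem. ■

## 5. CONCLUSION

Every inverse polynomial threshold on the solid angle admits a subquadratic method, apart from the cost of projecting the data. Under SETH the saving in the exponent must tend to zero as $C$ grows. The upper bound counts operations on real numbers, and we have not analyzed the precision it requires. Its exponent $\varepsilon$ is very small, so the method is not proposed as a practical preprocessor.

The analysis uses only the cones (2.2). It therefore applies to any $m$ distinct points. The method finds every vertex of their convex hull whose normal cone has Gaussian measure at least $m^{-C}$, and with high probability it reports no other point that is not a vertex.

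We have measured facets by solid angle at a given point. Smith and Telgen [1981] took hit probabilities to be proportional to areas, but this fails in general: with coordinate directions, the four sides of any rectangle are hit equally often. Whether all facets of inverse polynomial relative *area* can be found in subquadratic time remains open, as does the best dependence of $\varepsilon$ on $C$.
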